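# Optimal rates of convergence for interpolation problems with unknown random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded $(p,C)$-smooth function is observed without error at $n$ independent points with distribution $\mu$ on $[0,1]^d$, and is to be estimated in $L_1(\mu)$. Without any assumption on $\mu$, we determine how much is lost by not knowing $\mu$. If $d=1$ or $p\le1$, then smooth interpolation of $2n$ observations attains, for every design and up to a constant, the minimax risk for $n$ observations and known design. In all other cases it loses at most a factor of order $\sqrt n$, and every estimate loses this factor for some design. For these cases we also find the exact loss in the rate of convergence. If the rate $n^{-\gamma}$ is attainable for known design, then the optimal exponent for unknown design is $\gamma$ for $\gamma\le1$, and $\max\{1+(\gamma-1)/\min\{p,2\},\,\gamma-1/2\}$ for $\gamma>1$.

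*AMS classification:* Primary 62G08; secondary 62C20, 41A05.

*Key words and phrases:* Adaptation to the design, interpolation, $L_1$ error, minimax risk, random design, Whitney extension.

## 1. Introduction

Let $\mu$ be a probability measure on $[0,1]^d$, called the design, and let $X,X_1,X_2,\dots$ be independent with distribution $\mu$. A function $m$ from a smoothness class $\mathcal F$ is to be recovered from the exact values
$$(X_1,m(X_1)),\dots,(X_n,m(X_n)).\tag{1}$$
For an estimate $m_n$ based on (1) we set
$$R(m_n,\mu)=\sup_{m\in\mathcal F}\mathbf E\int|m_n(x)-m(x)|\,\mu(dx),\qquad R_n^*(\mu)=\inf_{m_n}R(m_n,\mu).$$
The infimum is taken separately for each $\mu$. So $R_n^*(\mu)$ is the minimax risk of a statistician who knows the design.

Kohler and Krzyżak (2013) asked for optimal rates in this problem under no assumption on the design except boundedness. For $d=1$, integer smoothness $p$ and regular designs they obtained the rate $n^{-p}$. They also showed that no rate faster than $1/n$ holds uniformly over all designs. The designs in the latter bound are just as difficult when they are known. This leaves open whether a single estimate can be fast for every design which admits a fast rate.

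We answer this question for every dimension and every smoothness. The answer is positive if $d=1$ or $p\le1$. Otherwise $1/n$ is the exact threshold: every exponent up to one can be attained without knowing the design, and no larger exponent can. We determine the loss for each exponent, and we show that the largest possible loss is of exact order $\sqrt n$.

Earlier work on noiseless observations mostly concerns regular or freely chosen designs. Kohler (2014) treats adaptively chosen points. Bauer et al. (2017) obtain optimal supremum norm rates for densities bounded away from zero. Krieg, Novak and Sonnleitner (2022) and Krieg and Sonnleitner (2024) determine the optimal rates over Sobolev classes for uniformly distributed points; see also the survey of Sonnleitner and Ullrich (2023). For noisy data, optimal rates for arbitrary bounded designs are presented in Györfi et al. (2002).

The comparison with a statistician who knows the design has been studied in binary classification, beginning with Darnstädt and Simon (2011). Darnstädt, Simon and Szörényi (2013) construct a hypothesis class for which this knowledge is essential. Dughmi and Pour (2026) trace the phenomenon to designs which cannot be told apart from a sample. Our lower bounds also rest on indistinguishable designs, but they concern the classical smoothness classes and have matching upper bounds.

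Section 2 states the four theorems, and Section 3 contains their proofs.

## 2. Main results

We use the function class from Theorem 3 of Kohler and Krzyżak (2013).

**Definition 1.** Let $C>0$ and $p=k+\beta$, where $k\in\mathbb N_0$ and $0<\beta\le1$. For a $k$ times differentiable $f:\mathbb R^d\to\mathbb R$ put
$$[f]=\max_{|\alpha|=k}\ \sup_{x\ne z}\frac{|\partial^\alpha f(x)-\partial^\alpha f(z)|}{|x-z|^\beta}.$$
We call $f$ $(p,C)$-smooth if $[f]\le C$. The class of all $(p,C)$-smooth functions $f:\mathbb R^d\to[-1,1]$ is denoted by $\mathcal F$.

Our estimate is the usual one of optimal recovery. Let $\hat m_n(x)$ be the midpoint of the interval
$$\{f(x):\ f\in\mathcal F,\ f(X_i)=m(X_i)\text{ for }i=1,\dots,n\}.\tag{2}$$
It does not depend on $\mu$. The upper bounds hold for every estimate with values in (2), in particular for every measurably chosen interpolant from $\mathcal F$.

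**Theorem 1.** *There is a constant $c_1$, depending only on $d,p,C$, such that for every design $\mu$ and every $n\ge p$*
$$R(\hat m_{2n},\mu)\le\begin{cases}c_1\cdot R_n^*(\mu)&\text{if }d=1\text{ or }p\le1,\\ c_1\cdot\sqrt n\cdot R_n^*(\mu)&\text{if }d\ge2\text{ and }p>1.\end{cases}$$

The proof of the first line also applies to the two estimates of Kohler and Krzyżak (2013). These are the nearest neighbor estimate for $p\le1$ and, for $d=1$, polynomial interpolation at the $k+1$ nearest design points, where we discard repetitions and lower the degree if fewer points remain. Up to a doubling of the sample size, both are therefore optimal for every design.

From now on let $q=\min\{p,2\}$, and for $\gamma>0$ define
$$\gamma^*=\begin{cases}\gamma&\text{if }\gamma\le1,\\ \max\left\{1+\dfrac{\gamma-1}{q},\ \gamma-\dfrac12\right\}&\text{if }\gamma>1.\end{cases}$$
For $p\ge2$ this equals $\gamma$, $(\gamma+1)/2$ and $\gamma-1/2$ on the intervals $(0,1]$, $[1,2]$ and $[2,\infty)$, respectively.

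**Theorem 2.** *Let $d\ge2$, $p>1$ and $\gamma>0$. If $\mu$ is any design with $R_n^*(\mu)=O(n^{-\gamma})$, then*
$$R(\hat m_n,\mu)=O\big(n^{-\gamma^*+\varepsilon}\big)\quad\text{for every }\varepsilon>0.$$

We turn to lower bounds. The first one shows that the factor $\sqrt n$ in Theorem 1 is necessary, even if the estimate receives an arbitrarily larger sample.

**Theorem 3.** *Let $d\ge2$ and $p>1$. There is a constant $c_2>0$, depending only on $d,p,C$, with the following property. For all $n,N\in\mathbb N$ and every estimate $m_N$ based on $N$ observations there is a design $\mu$ with*
$$R(m_N,\mu)\ge c_2\cdot\sqrt n\cdot R_n^*(\mu)>0.$$

In particular, no prescribed number of additional observations of $X$ can replace the knowledge of $\mu$. The second lower bound shows that $\gamma^*$ cannot be increased. Here the design does not change with the sample size.

**Theorem 4.** *Let $d\ge2$, $p>1$ and $\gamma>1$. For every sequence $(m_n)$ of estimates there is a design $\mu$ such that $R_n^*(\mu)=O(n^{-\gamma})$ and*
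$$\limsup_{n\to\infty}\ n^{\gamma^*+\varepsilon}\cdot R(m_n,\mu)=\infty\quad\text{for every }\varepsilon>0.$$

The designs in Theorems 3 and 4 are discrete and very irregular. They contain many pairs of points which are extremely close to each other, and a sample typically contains at most one point of each pair. If the pairs are known, a derivative of $m$ can be estimated by averaging over them. If they are unknown, such a sample does not reveal this derivative.

## 3. Proofs

The letter $c$ denotes positive constants which depend only on $d,p,C$ and may change from line to line. We write $B_r(x)$ for the closed ball with center $x$ and radius $r\ge0$, and $S_n=\{X_1,\dots,X_n\}$. For a finite set $S$ let
$$\sigma(x,S)=\max\{f(x):f\in\mathcal F,\ f=0\text{ on }S\},\qquad\bar\sigma_n=\mathbf E\,\sigma(X,S_n).$$
The maximum exists because $\mathcal F$ is compact under locally uniform convergence. Half the difference of two interpolants from $\mathcal F$ belongs to $\mathcal F$ and vanishes on $S_n$. Hence
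$$R(\hat m_n,\mu)\le2\bar\sigma_n,\tag{3}$$
and $\bar\sigma_n$ is nonincreasing in $n$.

For $h>0$ put $\|f\|_{(h)}=\max\{h^{-p}\sup|f|,\ [f]/C\}$. Then $\|f\|_{(h)}\le1$ means that $h^{-p}f(h\,\cdot)\in\mathcal F$. For $h\le H$ we have $\|f\|_{(H)}\le\|f\|_{(h)}\le(H/h)^p\|f\|_{(H)}$. A smooth function $\chi$ is called *$h$-regular* if $|\partial^\alpha\chi|\le ch^{-|\alpha|}$ for $|\alpha|\le k+1$. We use the following standard facts, in which $|\alpha|\le k$.

**(F1)** We have $|\partial^\alpha f|\le ch^{p-|\alpha|}\|f\|_{(h)}$ and $\|fg\|_{(h)}\le ch^p\|f\|_{(h)}\|g\|_{(h)}$.

**(F2)** If $\chi$ is $h$-regular, $[g]\le c$, and $|\partial^\alpha g|\le ch^{p-|\alpha|}$ on the support of $\chi$, then $\|\chi g\|_{(h)}\le c$.

**(F3)** A sum of functions from $\mathcal F$ belongs to $2r\mathcal F$ if each point lies in at most $r$ of their supports.

**(F4)** The Taylor polynomial $P_z$ of order $k$ of $f\in\mathcal F$ at $z$ satisfies $|\partial^\alpha(f-P_z)(x)|\le c|x-z|^{p-|\alpha|}$.

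We also need Whitney partitions (cf. Stein (1970), Chapter VI). Let $\delta:\mathbb R^d\to[0,\infty)$ be Lipschitz with constant one. Choose a maximal set of points $a$ with $\delta(a)>0$ and $|a-a'|\ge\min\{\delta(a),\delta(a')\}/200$ for $a\neq a'$. Normalizing bump functions around these points gives $\delta(a)$-regular functions $\varphi_a\ge0$, supported in $U_a=B_{\delta(a)/40}(a)$, whose sum is one on $\{\delta>0\}$. For $r\ge1$, a ball of radius $rt$ contains at most $cr^d$ centers $a$ with $\delta(a)\ge t$. In particular each point lies in at most $c$ balls $U_a$, and $\delta(x)>0$ implies $\varphi_a(x)\ge c$ for some $a$.

### 3.1. Proof of Theorem 1

A *dictionary* is a countable family $(g_\iota)$ such that every finite sum $\sum t_\iota g_\iota$ with $|t_\iota|\le1$ belongs to $\mathcal F$. For a finite set $S$ define
$$\operatorname{cost}_S(g)=\inf\Big\{\Big(\sum\theta_\iota^2\Big)^{1/2}:\ \theta\text{ has finite support and }\sum\theta_\iota g_\iota=g\text{ on }S\Big\}.$$
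This is a seminorm with values in $[0,\infty]$. Our first lemma is the classical shift argument with a prior of finite Fisher information, as in the van Trees inequality.

**Lemma 1.** *Let $m=\sum\xi_\iota g_\iota$, where the $\xi_\iota$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $m\in\mathcal F$. Let $S=\{x,x_1,\dots,x_n\}$, and let $g$ vanish at $x_1,\dots,x_n$ and satisfy $\operatorname{cost}_S(g)\le W$, where $W>0$. Then every estimate based on $m(x_1),\dots,m(x_n)$ satisfies*
$$\mathbf E|m_n(x)-m(x)|\ge\frac{|g(x)|}{18W}.$$

**Proof.** The series converges absolutely, and its sum lies in $\mathcal F$ by compactness. Assume $g(x)\ne0$. Let $\theta$ represent $g$ on $S$, and put $\theta'=\theta/(2|\theta|)$, where $|\theta|$ is the Euclidean norm. Replacing $\xi$ by $\xi+\theta'$ leaves the data unchanged and changes $m(x)$ by $g(x)/(2|\theta|)$.

The derivative of the square root of the density has squared $L_2$ norm $\pi^2/4$. So the Hellinger affinity of the laws of $\xi$ and $\xi+\theta'$ is at least $1-\pi^2|\theta'|^2/8\ge2/3$. The minimum of the two laws therefore has mass at least $(2/3)^2/2=2/9$. By the triangle inequality,
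$$2\,\mathbf E|m_n(x)-m(x)|\ge\frac29\cdot\frac{|g(x)|}{2|\theta|}.\qquad\square$$

The next lemma provides one dictionary, depending on $\mu$ but not on the sample, in which every $f\in\mathcal F$ has cost of order $\sqrt n$ on a sample of size $n$. For $y\in S$ let $J(y,S)$ be the least integer $j\ge0$ such that
$$\mu(B_{|y-y'|}(y))\ge2^{1-j}\quad\text{for all }y'\in S\setminus\{y\},$$
and let $J(y,S)=\infty$ if there is none.

**Lemma 2.** *For every probability measure $\mu$ on $\mathbb R^d$ and every $j_0\in\mathbb N_0$ there is a dictionary such that, for all finite $S\subset[-3,3]^d$ and all $f\in\mathcal F$,*
$$\operatorname{cost}_S(f)^2\le c\cdot\Big(2^{j_0}+\sum_{y\in S}\big(1+(J(y,S)-j_0)_+\big)^5\Big).\tag{4}$$

**Proof.** *Nets.* For each $j\ge1$ we choose disjoint balls of mass at least $2^{1-j}$. First we take all atoms of at least this mass, as balls of radius zero. Then, as long as possible, we add a ball of at least this mass which is disjoint from the previous ones and whose radius is at most twice the infimum of the admissible radii. This infimum is positive, since the remaining atoms are lighter.

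Let $H_0=\{0\}$, and let $H_j$ consist of $H_{j-1}$ and the centers chosen at stage $j$. Then $|H_j|\le2^j$. Put $\delta_j(y)=\operatorname{dist}(y,H_j)$. A ball $B_r(y)$ of mass at least $2^{1-j}$ meets a ball of stage $j$, and the first such ball has radius at most $2r$. Hence
$$\mu(B_r(y))\ge2^{1-j}\quad\text{implies}\quad\delta_j(y)\le3r.\tag{5}$$
Moreover,
$$|H_{j+1}\cap B_r(y)|\le1\quad\text{if }r<\delta_j(y)/9.\tag{6}$$
Indeed, two points of this set would be centers of disjoint balls of stage $j+1$. Both balls would lie in $B_{3r}(y)$, in contradiction to (5).

*Decomposition of $f$.* For each $j\geq 0$ take a Whitney partition for $\delta_j$, called the partition of level $j$. For a center $a$ of level $j$ let $z_a$ be a nearest point of $H_j$. Put $f_j=\sum_a\varphi_aP_{z_a}$ outside $H_j$ and $f_j=f$ on $H_j$. Then $f_0=P_0$, $|f-f_j|\le c\delta_j^p$, and
$$f_{j+1}-f_j=\sum_a\Delta_{j,a},\qquad\Delta_{j,a}=\varphi_a\cdot(f_{j+1}-P_{z_a}).$$

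Fix $j$ and $a$, write $\delta=\delta_j(a)$, and let $z^*$ be a point of $H_{j+1}$ nearest to $a$. Consider the centers $b$ of level $j+1$ for which $U_b$ meets $U_a$. They satisfy $\delta_{j+1}(b)\le41\delta/39$ and $|z_b-a|\le2\delta$. Call such a $b$ *large* if $\delta_{j+1}(b)\ge\delta/20$. There are at most $c$ large centers. For the others $|z_b-a|\le\delta/10$, so $z_b=z^*$ by (6). Likewise, $U_a$ contains no point of $H_{j+1}$ other than $z^*$. Consequently
$$\Delta_{j,a}=\varphi_a\cdot(P_{z^*}-P_{z_a})+\sum_{b\text{ large}}\varphi_a\varphi_b\cdot(P_{z_b}-P_{z^*}).$$
Let $D_a$ be the diameter of $H_{j+1}\cap B_{2\delta}(a)$. By (F4), $\Delta_{j,a}$ is a linear combination of the at most $c$ functions
$$\delta^{p-|\alpha|}(x-a)^\alpha\varphi_a(x),\qquad\delta^{p-|\alpha|}(x-a)^\alpha\varphi_a(x)\varphi_b(x)\qquad(|\alpha|\le k,\ b\text{ large}),\tag{7}$$
with coefficients bounded by $c(D_a/\delta)^\beta\le c$.

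*The dictionary.* We take the functions (7) for all $j$ and all $a$ for which $U_a$ meets $[-3,3]^d$, multiplied by $\omega_j=(1+|j-j_0|)^{-2}$. Here $\delta\le c$, because $0\in H_j$. We add the monomials of degree at most $k$, smoothly cut off outside $[-3,3]^d$. By (F2), (F3) and $\sum\omega_j\le c$, this family becomes a dictionary after multiplication by a small constant.

*Representation on $S$.* We may assume that all the numbers $j(y)=\max\{j_0,J(y,S)\}$ are finite. Select the pair $(j,a)$ if $U_a$ contains some $y\in S$ with $j<j(y)$. If $y\in S\cap U_a$ and $j\ge j(y)$, then (5) shows that $U_a$ contains no other point of $S$, so $(j,a)$ is not selected. Thus the sum of $P_0$ and the selected $\Delta_{j,a}$ takes the value $f_{j(y)}(y)$ at each $y\in S$.

The remaining error at $y$ is at most $c\delta_{j(y)}(y)^p$. If it is not zero, we remove it by a bounded multiple of a function $\delta_{j(y)}(a)^p\varphi_a$ of level $j(y)$ with $\varphi_a(y)\ge c$. This does not affect the other points of $S$.

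The levels $j\ge j_0$ contribute at most $c\sum_y\sum_{j=j_0}^{j(y)}\omega_j^{-2}$ to the squared cost, which gives the sum in (4). For the levels $j<j_0$ we have $\sum_{j<j_0}\omega_j^{-2}2^j\le c2^{j_0}$. So it suffices to show
$$\sum_a\big(D_a/\delta_j(a)\big)^{2\beta}\le c|H_{j+1}|.\tag{8}$$
We use the farthest point ordering $z_1,z_2,\dots$ of $H_{j+1}$, in which each $z_i$ maximizes the distance $r_i$ from its predecessors. Put $r_1=\infty$. The $r_i$ are nonincreasing, and the points with $r_i>t$ form a $t$-net of $H_{j+1}$.

Let $D_a>0$ and $t=D_a/3$. Two points realizing $D_a$ are within $t$ of two different net points. The later of these net points, say $z_i$, satisfies
$$D_a/3<r_i\le2D_a\le8\delta_j(a)\quad\text{and}\quad|z_i-a|\le4\delta_j(a).$$
For fixed $i$, at most $c$ such centers $a$ have $\delta_j(a)$ in a given interval $[2^s,2^{s+1})$. The terms of (8) which belong to $i$ are therefore dominated by a geometric series with sum at most $c$. This proves (8). $\square$

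Let $s_i(x,S)$ be the minimum of one and the distance from $x$ to the $i$-th nearest point of the set $S$, with $s_i=1$ if $|S|<i$. Put
$$e_l(x,S)=s_1(x,S)\cdots s_l(x,S)\cdot s_{l+1}(x,S)^{p-l}.$$
The following lemma combines a ghost sample with the random signs used in Theorem 3 of Kohler and Krzyżak (2013).

**Lemma 3.** *Let $l=0$, or let $d=1$ and $l=k$. Then $\mathbf E\,e_l(X,S_{2n})\le cR_n^*(\mu)$ for all $n>l$.*

**Proof.** Split the $2n$ indices at random into two halves. The first half is given to the estimate. Let $G$ be the set of points of the second half, and condition on $G$. Take a Whitney partition for $\delta=s_{l+1}(\cdot,G)$. For every $a$ such that $U_a$ meets $[0,1]^d$ put
$$g_a(x)=\delta(a)^{p-l}\varphi_a(x)\prod_{z\in G_a}(x-z),$$
where $G_a$ consists of the $\min\{l,|G|\}$ points of $G$ nearest to $a$. These points lie within $2\delta(a)$ of $a$ and include $G\cap U_a$. Thus $g_a$ vanishes on $G$. By (F2) and (F3), $m=c\sum\xi_ag_a$ belongs to $\mathcal F$ for a small $c$ and independent random signs $\xi_a$.

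Fix $x\in[0,1]^d$. Before the splitting, choose one index for each of the $\min\{l+1,|S_{2n}|\}$ points of $S_{2n}$ nearest to $x$. Given the $2n$ points, all these indices fall into the second half with probability at least $\binom n{l+1}/\binom{2n}{l+1}\ge c$. In that case every point of $S_{2n}$ at distance less than $\delta(x)$ from $x$ belongs to $G$.

If $\delta(x)=0$, then $e_l(x,S_{2n})=0$. Otherwise choose $a$ with $\varphi_a(x)\ge c$. On the above event $g_a$ vanishes on $S_{2n}$, so the data do not depend on $\xi_a$. The error at $x$, averaged over the signs, is then at least
$$c|g_a(x)|\ge c\,e_l(x,G)\ge c\,e_l(x,S_{2n}).$$
Integration yields the assertion. $\square$

**Proof of Theorem 1.** For $p\le1$ we have $\sigma\le ce_0$, and (3) and Lemma 3 apply.

Let $d=1$, and let a polynomial $P$ of degree at most $k$ interpolate $f\in\mathcal F$ at distinct points $z_1,\dots,z_{k+1}$. Rolle's theorem gives
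$$(f-P)(x)=\frac{(f-P)^{(k)}(\xi)}{k!}\prod_{i\le k}(x-z_i)\quad\text{and}\quad(f-P)^{(k)}(\xi')=0$$
for some $\xi,\xi'$ in the convex hull of $x,z_1,\dots,z_{k+1}$. Hence, as in Lemma 1 of Kohler and Krzyżak (2013),
$$|f(x)-P(x)|\le c\prod_{i\le k}|x-z_i|\cdot\max_{i\le k+1}|x-z_i|^\beta.\tag{9}$$
With $j\le k$ nodes and degree less than $j$, the error is at most $c\prod_{i\le j}|x-z_i|$, because $|f^{(j)}|\le c$. So $\sigma\le ce_k$, and Lemma 3 applies again.

Now let $d$ and $p$ be arbitrary. Fix $x\in[0,1]^d$ and put $S=S_n\cup\{x\}$. For every $z$ and $u>0$,
$$\mathbf P\{\mu(B_{|X-z|}(z))<u\}\le u\quad\text{and}\quad\mathbf P\{\mu(B_{|X-z|}(X))<u\}\le cu.$$
The first inequality is elementary. The second is the cone covering lemma for nearest neighbors (Györfi et al. (2002), Lemma 6.2). Therefore, for $y=x$ and for $y=X_i$,
$$\mathbf P\{J(y,S)>j\}\le cn2^{-j}.\tag{10}$$
Apply Lemma 2 with $j_0=\lceil\log_2n\rceil$, and let $W_x^2$ be the right-hand side of (4). By (10), $\mathbf EW_x\le c\sqrt n$.

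If $\sigma(x,S_{2n})>t$, the same holds for both halves of the sample. Independence and the Cauchy–Schwarz inequality give
$$\mathbf P\{\sigma(x,S_{2n})>t\}\le\mathbf P\{\sigma(x,S_n)>t\}^2\le\mathbf EW_x\cdot\mathbf E\big\{I_{\{\sigma(x,S_n)>t\}}/W_x\big\}.$$
We integrate over $t$ and $x$. The dictionary depends neither on $x$ nor on the sample, so Lemma 1 yields
$$\bar\sigma_{2n}\le c\sqrt n\int\mathbf E\{\sigma(x,S_n)/W_x\}\,\mu(dx)\le c\sqrt n\,R_n^*(\mu).\tag{11}$$
Together with (3) this proves the theorem. $\square$

### 3.2. Proof of Theorem 2

For a finite set $S$ put $|g|_S=\inf\{\|g'\|_{(h)}:g'=g\text{ on }S\}$. We use the finiteness theorem of Fefferman (2005a, 2005b) for $C^{k,\beta}(\mathbb R^d)$. It states that there is an integer $k^\#$, depending only on $k$ and $d$, such that
$$|g|_S\le c\cdot\max\{|g|_{S'}:\ S'\subset S,\ |S'|\le k^\#\}\tag{12}$$
for all finite $S$ and all $g$. The case of general $h$ follows from $h=1$ by scaling.

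**Lemma 4.** *Every finite subset $S$ of a cube of side length $6h$ has a subset $Z$ with $|Z|\le c$ such that $|f|_S\le c$ for all $f\in\mathcal F$ which vanish on $Z$.*

**Proof.** Consider the linear functionals $\lambda$ on the polynomials of degree at most $k$ which are dominated by $|\cdot|_{S'}$ for some $S'\subset S$ with $|S'|\le k^\#$. They form a compact set. By (12) and the Hahn–Banach theorem, $|P|_S\le c\max_\lambda|\lambda(P)|$.

Among these functionals choose a basis of their span with maximal absolute determinant. By Cramer's rule, every $\lambda$ has coordinates in $[-1,1]$. Let $Z$ be the union of the sets $S'$ belonging to the basis. Then $|P|_S\le c|P|_Z$ for all $P$.

Now let $P$ be the Taylor polynomial of $f$ at the center of the cube. By (F2) and (F4), $|f-P|_S\le c$. Since $f=0$ on $Z$, this gives $|P|_Z\le c$. Hence $|P|_S\le c$ and $|f|_S\le c$. $\square$

**Proof of Theorem 2.** We bound $\bar\sigma_{N-1}$ for large $N$ by a leave-one-out argument of the kind used for sample compression. Fix an integer $K\ge k+1$, put $h_l=K^{-l}$, and let $L$ be the least integer with $h_L\le N^{-\gamma-1}$. We write $A\lesssim B$ if $A\le c'(\log N)^{c'}B$ for some $c'$ which does not depend on $N$ but may depend on $K,\gamma,\mu$. The constants $c$ do not depend on $K$.

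The *cubes of level $l$*, $0\le l\le L$, are the sets $Q=a+h_l[-1,1]^d$ with $a\in h_l\mathbb Z^d\cap[0,1]^d$. We write $rQ=a+rh_l[-1,1]^d$. Choose $h_l$-regular functions $\varphi_Q$, supported in $Q$, whose sum over the cubes of level $l$ is one on $[0,1]^d$. Choose also $h_l$-regular functions $\chi_Q$ which equal one on $2Q$ and are supported in $3Q$.

For each cube $Q$ of level $l\ge1$ apply Lemma 4 to $S_N\cap3Q$, and choose one index for each point of $Z$. These indices are the *witnesses* of $Q$. Let $b(i)$ be the least level at which $i$ is a witness, with $b(i)=L+1$ if there is none, and put $T_i=h_{b(i)-1}$. We record two properties.

**(P1)** For $1\le l\le L$ and $r\ge1$, at most $cr^d$ indices with $b(i)=l$ satisfy $|X_i-x|_\infty\le rh_l$ for a given $x$.

**(P2)** Let $x\in[0,1]^d$ and $0\le l\le L$. Suppose that $f\in\mathcal F$ vanishes at all $X_i$ with $b(i)\le l$ and $|X_i-x|_\infty\le4h_l$. Then there is an $f'$ with $\|f'\|_{(h_l)}\le c$, supported in $x+4h_l[-1,1]^d$, which agrees with $f$ at all $X_i$ with $|X_i-x|_\infty\le h_l$ and vanishes at every $X_i$ at which $f$ vanishes.

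Property (P1) holds because each cube has at most $c$ witnesses. For (P2) take a cube $Q\ni x$ of level $l$, and multiply the extension provided by Lemma 4 by $\chi_Q$. For $l=0$ use $\chi_Qf$.

*Step 1. The size of the $T_i$.* By Lemma 3,
$$\mathbf E\,s_1(X,S_j)^p=O(j^{-\gamma}).\tag{13}$$
Partition $\mathbb R^d$ into half-open cubic cells $A$ of side length $h=h_l$. We claim that
$$\sum_A\min\{1,N\mu(A)\}\lesssim\int\min\{N,1/\mu(B_h(x))\}\,\mu(dx).\tag{14}$$
Call a cell heavy if its mass exceeds $1/N$. If neither $A$ nor any neighbor of $A$ is heavy, the integral over $A$ is at least $cN\mu(A)$. Otherwise start at such a heavy cell, and move to a neighbor of more than twice the mass as long as possible. After at most $\log_2N$ moves we reach a cell over which the integral is at least $c$. At most $c(\log N)^d$ cells $A$ lead to the same final cell. This proves (14).

Since $\min\{N,1/u\}\le2\sum_{j=0}^{N-1}(1-u)^j$, the integral in (14) is at most
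$$2+2\sum_{j=1}^{N-1}\mathbf P\{\operatorname{dist}(X,S_j)>h\}\lesssim h^{-p}N^{(1-\gamma)_+},$$
where we used (13). Let $V_l$ be the number of cubes $Q$ of level $l$ for which $3Q$ meets $S_N$. Then $\mathbf EV_l$ is at most $c$ times the left-hand side of (14), and at most $cV_l$ indices have $b(i)=l$. Since $Nh_L^p\le1$, we obtain
$$\sum_{l=0}^Lh_l^p\,\mathbf EV_l+\mathbf E\sum_{i=1}^NT_i^p\lesssim N^{(1-\gamma)_+}.\tag{15}$$

*Step 2. The cases $\gamma\le1$ and $p\le2$.* Put $S^{(i)}=\{X_j:j\le N,\ j\ne i\}$ and $\sigma_i=\sigma(X_i,S^{(i)})$. Apply (P2) with $x=X_i$ and $l=b(i)-1$ to a function attaining $\sigma_i$. We get a function $f_i$, supported in $X_i+4T_i[-1,1]^d$, with
$$\|f_i\|_{(T_i)}\le c,\qquad f_i(X_i)=\sigma_i,\qquad f_i=0\text{ on }S^{(i)}.\tag{16}$$
By (F1), $\sigma_i\le c\,s_1(X_i,S^{(i)})\,T_i^{p-1}$. Averaging over $i$ and using Hölder's inequality, (13) and (15), we find
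$$\bar\sigma_{N-1}\lesssim N^{-\gamma/p}\cdot N^{-\min\{\gamma,1\}(p-1)/p}.$$
This gives the exponent $\gamma$ for $\gamma\le1$ and the exponent $1+(\gamma-1)/p$ for $\gamma>1$. The exponent $\gamma-1/2$ follows from (11).

It remains to obtain the exponent $(\gamma+1)/2$ for $\gamma>1$, which we assume from now on. For this we construct a dictionary in which the squares $f_i^2$ have small cost.

*Step 3. A ghost sample.* Let $n+1=\lfloor N/\log^2N\rfloor$. Independently of the sample, choose $n+1$ indices uniformly at random and call them *real*. Let $S$ be the set of the points with real indices, and $G$ the set of the points with other indices. Let $\mathcal V$ be the space of all functions in the span of $\mathcal F$ which vanish on $G$.

Let $Q$ be a cube of level $l$ with center $a$. Call $l'\le l$ *good* for $Q$ if no real $i$ satisfies both $b(i)\le l'$ and $|X_i-a|_\infty\le4h_{l'}$. Level zero is always good. Let $H(Q)=h_{l'}$ for the largest good $l'$. By (P2), every $u\in\mathcal F\cap\mathcal V$ agrees on $S\cap Q$ with a function $u'$ such that
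$$u'\in\mathcal V,\qquad\|u'\|_{(H(Q))}\le c.\tag{17}$$
Put $e(Q)=H(Q)^p$ if $Q$ meets $S$, and $e(Q)=0$ otherwise. We claim that, with summation over all levels,
$$\mathbf E\sum_Qe(Q)\lesssim1.\tag{18}$$

The cubes whose own level is good are covered by (15). For any other cube there is a real $i_1$ with $b(i_1)\le l$ and $X_{i_1}\in4Q$. If $b(i_1)-1$ is not good, there is a real $i_2$ with $b(i_2)<b(i_1)$ and $|X_{i_2}-a|_\infty\le4T_{i_1}$. Continuing in this way, we reach an index $i_r$ with $H(Q)\le T_{i_r}$. The sequence satisfies
$$L\ge b(i_1)>\dots>b(i_r),\qquad|X_{i_\nu}-X_{i_{\nu+1}}|_\infty\le8T_{i_\nu}\quad(\nu<r).$$
Call any sequence with these two properties a chain. A chain arises from at most $cL$ cubes. By (P1), at most $(cK^dL)^{r-1}$ chains of length $r$ end in a given index. Given the sample, all members of such a chain are real with probability at most $(\log N)^{-2r}$. Since $L=O(\log N)$, summation over $r$ and (15) yield (18).

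Let $n_Q$ be the number of real indices with $X_i\in3Q$. Let $\Omega$ be the event that

- $J(y,S)\le\log^2N$ for all $y\in S$, and
- $n_Q\le\log N$ for all cubes of level $L$ with $3Q\cap G=\emptyset$.

At most $cN$ cubes of level $L$ have a sample point in $3Q$. Together with (10) this gives
$$\mathbf P(\Omega^c)\le cN^22^{-\log^2N}+cN(\log N)^{-2\log N},\tag{19}$$
which tends to zero faster than any power of $1/N$.

*Step 4. A dictionary depending only on $\mu$ and $G$.* Let $Q$ have level $l<L$, and put $\Gamma_Q=h_{l+1}\mathbb Z^d\cap3Q$. The restrictions to $\Gamma_Q$ of the functions in $\mathcal F\cap\mathcal V$ form the unit ball of a normed space of dimension at most $|\Gamma_Q|\le cK^d$. This ball has a $1/2$-net with at most $5^{|\Gamma_Q|}$ elements, and it is contained in twice the convex hull of the net.

Lift the elements of the net to $\mathcal F\cap\mathcal V$, and let $\mathcal V_Q$ be the span of the lifts. Then each $u\in\mathcal F\cap\mathcal V$ agrees on $\Gamma_Q$ with some $u^\circ\in\mathcal V_Q\cap2\mathcal F$. Moreover,
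$$|\partial^\alpha(u-u^\circ)|\le ch_{l+1}^{p-|\alpha|}\quad\text{on }3Q\qquad(|\alpha|\le k).\tag{20}$$
To see this, note that the Taylor polynomial of $u-u^\circ$ at a point of $3Q$ is bounded by $ch_{l+1}^p$ on a surrounding block of $(k+1)^d$ grid points. Its coefficients are then bounded by equivalence of norms on polynomials.

The span of the products $\varphi_Quv$ with $u,v\in\mathcal V_Q$ has a dimension bounded in terms of $K$ and $d$. We attach to $Q$ an Auerbach basis of this span for $\|\cdot\|_{(h_l)}$, that is, a basis of unit vectors whose coordinate functionals have norm one.

If $Q$ has level $L$ and center $a$, apply Lemma 2 with $j_0=0$ to the image of $\mu$ under $x\mapsto(x-a)/h_L$. We attach to $Q$ the functions $\chi_Q(x)\,h_L^p\,g_\iota((x-a)/h_L)$.

By (F2) and (F3), the attached functions together form a dictionary after division by $L+1$ and by a constant depending on $K$. Every $g$ in the span attached to a cube of level $l<L$ has $\operatorname{cost}_S(g)\lesssim\|g\|_{(h_l)}$. On $\Omega$, (4) shows that every $g$ supported in a cube $Q$ of level $L$ satisfies
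$$\operatorname{cost}_S(g)\lesssim\sqrt{n_Q}\,\|g\|_{(h_L)}.\tag{21}$$

*Step 5. The cost of products.* For cubes of level $L$ put $\kappa(Q)=e(Q)+h_Ln_Q$. For cubes of level $l<L$ put
$$\kappa(Q)=e(Q)+c_*\sum_{Q'}\kappa(Q'),$$
where $Q'$ runs over the cubes of level $l+1$ which meet $Q$. We claim that there are $c_*=c_*(d,p,C)$ and $\Lambda\lesssim1$ such that, on $\Omega$,
$$\operatorname{cost}_S(\varphi_Quv)\le\Lambda\kappa(Q)\tag{22}$$
whenever $Q$ has level $l$, $u,v\in\mathcal V$, $\|u\|_{(1)}\le1$ and $\|v\|_{(h_l)}\le1$. We use backward induction on $l$ and write $h=h_l$. We may assume that $Q$ meets $S$, since otherwise the cost is zero.

Let $l=L$. If $3Q\cap G=\emptyset$, replace $u$ by the function $u'$ from (17). Then $\|\varphi_Qu'v\|_{(h)}\le cH(Q)^p$ and $n_Q\le\log N$, so (21) gives (22). If $3Q$ meets $G$, then $|u|\le ch$ on $Q$. By (F2), $\|h^{p-1}\varphi_Qu\|_{(h)}\le c$, and hence $\|\varphi_Quv\|_{(h)}\le ch$. Again (21) gives (22).

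Let $l<L$. Replace $u$ by $u'\in c\mathcal F$, and choose $u^\circ,v^\circ\in\mathcal V_Q\cap c\mathcal F$ which agree with $u'$ and $v$, respectively, on $\Gamma_Q$. With $u_1=\varphi_Q(u'-u^\circ)$ and $v_1=\varphi_Q(v-v^\circ)$ we have
$$\varphi_Qu'v=\varphi_Qu^\circ v^\circ+u^\circ v_1+v\,u_1.$$
By (17), (20) and (F2), $\|\chi_Qu^\circ\|_{(h)}\le c(H(Q)/h)^p$ and $\|\varphi_Qv^\circ\|_{(h)}\le c$. So the first term has norm at most $cH(Q)^p$ by (F1). It lies in the span attached to $Q$, and its cost is at most $\Lambda e(Q)$.

Further, $u_1$ and $v_1$ belong to $\mathcal V$ and are supported in $Q$. By (20) and (F2), their norms $\|\cdot\|_{(h_{l+1})}$ are at most $c$. We multiply the last two terms by $\sum_{Q'}\varphi_{Q'}$ and apply the induction hypothesis. Their cost is at most $c\Lambda\sum_{Q'}\kappa(Q')$. Taking this $c$ as $c_*$ proves (22).

A cube meets at most $c$ cubes of the preceding level. Hence (18) and $Nh_L\le1$ imply
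$$\mathbf E\sum_Q\kappa(Q)\lesssim c^L.\tag{23}$$

*Step 6. Conclusion.* Let $i$ be real with $b(i)\le L$. The function $f_i$ from (16) belongs to $\mathcal V$. On $\Omega$, (22) gives
$$\operatorname{cost}_S(f_i^2)\le W_i:=c\Lambda\sum_Q\kappa(Q),$$
where the sum extends over the cubes of level $b(i)-1$ with $X_i\in5Q$. Note that $W_i>0$. For $b(i)=L+1$ put $W_i=0$. By (P1), each cube occurs for at most $cK^d$ indices. If $i_0$ is a uniformly chosen real index, then (23) shows $\mathbf EW_{i_0}\lesssim c^L/N$.

Condition on the real indices, on $i_0$ and on the points with other indices. The dictionary is then fixed, and the real points are independent with distribution $\mu$. We regard $X_{i_0}$ as the point at which the error is measured, and the other $n$ real points as the sample. Lemma 1, applied to $g=f_{i_0}^2$, yields
$$\mathbf E\big\{I_{\Omega\cap\{b(i_0)\le L\}}\cdot\sigma_{i_0}^2/W_{i_0}\big\}\le18R_n^*(\mu)\lesssim N^{-\gamma}.$$
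If $b(i_0)=L+1$, then $\sigma_{i_0}\le ch_L^p$ by (16). The Cauchy–Schwarz inequality and (19) now give
$$\bar\sigma_{N-1}=\mathbf E\sigma_{i_0}\le\mathbf P(\Omega^c)+ch_L^p+\big(18R_n^*(\mu)\cdot\mathbf EW_{i_0}\big)^{1/2}\lesssim c^LN^{-(\gamma+1)/2}.$$
Here $c>1$ does not depend on $K$, and $c^L\le c\,N^{(\gamma+1)\log c/\log K}$. We choose $K$ so large that this exponent is less than $\varepsilon$. The theorem follows from (3). $\square$

### 3.3. Proof of Theorem 3

We write $(u,y)$ for the point $(u,y,0,\dots,0)$. A *block* is determined by a point $o$ on the first coordinate axis, numbers $0<\tau\le t\le1/2$, an integer $M$ and a vector $\zeta\in\{0,1\}^M$. Put $u_j=\tau4^{-j}$ and $v_j=u_j^p/8$. The block consists of

- the *anchors* $o+(iu_M/(2k),\,0)$, where $i=0,\dots,k$,
- the *sites* $x_{j,b}=o+(u_j,\,(\zeta_j+b)v_j)$, where $j=1,\dots,M$ and $b\in\{0,1\}$,
- the *target* $z=o+(0,t)$.

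The anchors and sites form the *core*, which is contained in $B_\tau(o)$. Let $\nu$ be the distribution which spreads mass $1/2$ uniformly over the anchors and mass $1/2$ uniformly over the sites. We write $\delta_z$ for the point mass at $z$.

**Lemma 5.** *Let $d\ge2$ and $p>1$.*

**a)** *If the block is known, then from $r\ge1$ observations with design $\nu$ one can estimate $m(z)$ with expected absolute error at most $c(t^q+t/\sqrt r)$, for all $m\in\mathcal F$.*

**b)** *Let $2t\le\rho\le1$, $M=N^2$ and $w=1/(4N)$. Consider a design $\mu=\lambda\nu+w\delta_z+\mu'$, where $\lambda$ and $\mu'$ do not depend on $\zeta$ and $\mu'(B_\rho(o))=0$. If $\zeta$ is uniformly distributed, then every estimate $m_N$ satisfies $R(m_N,\mu)\ge c\rho^{p-1}wt$ with probability at least $1/16$.*

**Proof.** a) The probability that an anchor is missing, or that no site is observed, decreases exponentially in $r$. In that case we use any observed value, which has error at most $ct$.

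Otherwise let $P$ be the polynomial of degree at most $k$ which interpolates $u\mapsto m(o+(u,0))$ at the anchors. For each observation at a site $x_{j,b}$ compute
$$D=2(2b-1)\cdot\frac{m(x_{j,b})-P(u_j)}{v_j}.$$
By (9) and the Lipschitz continuity of $m$, we have $|D|\le c$. For a uniformly distributed site the mean of $D$ is
$$\frac1M\sum_{j=1}^M\frac{m(x_{j,1})-m(x_{j,0})}{v_j},$$
which differs from $\partial_2m(o)$ by at most $c\tau^{q-1}$. Let $\bar D$ be the average of the computed values, and estimate $m(z)$ by $m(o)+t\bar D$. Given the number $r'\ge1$ of observations at sites, $\bar D$ has variance at most $c/r'$. Since $r'$ is binomial with parameters $r$ and $1/2$, and $|m(z)-m(o)-t\,\partial_2m(o)|\le ct^q$, the assertion follows.

b) Let $\psi$ be smooth, with $\psi(x)=1$ for $|x|\le1/4$ and $\psi(x)=0$ for $|x|\ge1/2$. Put
$$\Psi(x)=\sum_{j=1}^M\zeta_jv_j\,\psi\Big(\frac{x-o-(u_j,0)}{u_j}\Big),$$
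$$m^{(0)}(x)=\eta\,\Psi(x),\qquad m^{(1)}(x)=\eta\cdot\Big(x_2\,\psi\Big(\frac{x-o}{2\rho}\Big)-\Psi(x)\Big),$$
where $x_2$ is the second coordinate of $x$. The summands of $\Psi$ have disjoint supports. By (F2) and (F3), both functions belong to $\mathcal F$ for $\eta=c\rho^{p-1}$ with a small $c$. They vanish at the anchors and outside $B_\rho(o)$, and
$$m^{(0)}(x_{j,b})=\eta v_j\zeta_j,\qquad m^{(1)}(x_{j,b})=\eta v_jb,\qquad m^{(0)}(z)=0,\qquad m^{(1)}(z)=\eta t.$$

Consider the event that $z$ is not observed and that no two observations are at sites with the same $j$. It is independent of $\zeta$ and has probability at least $1-Nw-N^2/(2M)=1/4$. Given this event and the observed values of $j$, the corresponding pairs $(\zeta_j,b)$ are independent and uniform on $\{0,1\}^2$. Exchanging $\zeta_j$ and $b$ preserves the location of the site and exchanges the two function values. So on this event, after averaging over $\zeta$, the data have the same distribution under $m^{(0)}$ and $m^{(1)}$.

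Let $p_s(\zeta)$ be the probability, given $\zeta$ and under $m^{(s)}$, that $|m_N(z)-m^{(s)}(z)|\ge\eta t/2$. The preceding paragraph shows $\mathbf E\{p_0(\zeta)+p_1(\zeta)\}\ge1/4$. Hence $\max\{p_0(\zeta),p_1(\zeta)\}\ge1/16$ with probability at least $1/16$. For such $\zeta$ we have $R(m_N,\mu)\ge w\eta t/32$. $\square$

**Proof of Theorem 3.** Take one block with
$$o=0,\qquad M=N^2,\qquad w=\frac1{4N},\qquad t=\frac12\,n^{-1/(2q-2)},\qquad\tau=\frac{wt}{\sqrt n},$$
and let $\mu=(1-w)\nu+w\delta_z$. By Lemma 5 b) with $\rho=1$, there is a $\zeta$ for which $R(m_N,\mu)\ge cwt$.

Now suppose that this design is known and that there are $n$ observations. If at least one of them falls into the core, we use Lemma 5 a) at $z$. In all other cases, and at all other points, we use the nearest neighbor estimate. The core is missed with probability $w^n\le w/\sqrt n$, and then the error is at most $ct$. Since $t^q\le t/\sqrt n$,
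$$R_n^*(\mu)\le c\cdot\big(tw^n+\tau+w(t^q+t/\sqrt n)\big)\le cwt/\sqrt n.$$
Finally, $R_n^*(\mu)>0$ by Lemma 3. $\square$

### 3.4. Proof of Theorem 4

We use infinitely many blocks. For $i\in\mathbb N$ put
$$o_i=(2^{-i},0),\qquad\rho_i=2^{-i-2},\qquad n_i=2^{i^2},\qquad M_i=n_i^2,$$
$$\lambda_i=\frac1{8i^2},\qquad w_i=\frac1{4n_i},\qquad t_i=2^{-i-3}\,n_i^{1-\gamma^*}.$$
The balls $B_{\rho_i}(o_i)$ are disjoint, and $2t_i\le\rho_i$. The $i$-th block receives the measure $\lambda_i\nu_i+w_i\delta_{z_i}$. Let $a_i$ be the smallest mass of a point of its core, and choose $\tau_i=\min\{t_i,2^{-i}a_i^\gamma\}$. The remaining mass, which is at least $1/2$, is placed at the origin. This defines a design $\mu$ for every choice of the vectors $\zeta^{(i)}$.

Suppose that $\mu$ is known. At an unobserved target whose core has been hit we use Lemma 5 a). Elsewhere we use the nearest neighbor estimate. We distinguish the cases that the origin is missed, that a core is missed, that a point of a core is missed, and that a target is missed. This gives
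$$R_n^*(\mu)\le c2^{-n}+c\sum_i\Big(2^{-i}e^{-n\lambda_i}+\tau_ie^{-na_i}+w_ie^{-nw_i}\Big(t_i^q+\frac{t_i}{\sqrt{n\lambda_i}}\Big)\Big).$$
For the last term we used that, given that $z_i$ is missed, the number of observations in the core is binomial with success probability at least $\lambda_i$.

The definition of $\gamma^*$ implies $t_i^q\le2^{-i}n_i^{1-\gamma}$ and $t_i\le2^{-i}n_i^{3/2-\gamma}$. The functions $x^\gamma e^{-x}$ and $x^{\gamma-1/2}e^{-x}$ are bounded on $(0,\infty)$. So the $i$-th term is at most $2^{-i}i^{2\gamma}n^{-\gamma}$ times a constant which is independent of $i$ and $n$. Thus $R_n^*(\mu)=O(n^{-\gamma})$ for every choice of the $\zeta^{(i)}$.

Now let the $\zeta^{(i)}$ be independent and uniformly distributed. Apply Lemma 5 b) to the $i$-th block, conditionally on the other blocks. With probability at least $1/16$,
$$R(m_{n_i},\mu)\ge c\rho_i^{p-1}w_it_i\ge c\,2^{-ip}\,n_i^{-\gamma^*}.$$
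By Fatou's lemma, with probability at least $1/16$ this holds for infinitely many $i$. Since $2^{-ip}n_i^\varepsilon\to\infty$ for every $\varepsilon>0$, any such realization gives the required design. $\square$

## References

[1] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, **160**, pp. 93–104.

[2] Darnstädt, M. and Simon, H. U. (2011). Smart PAC-learners. *Theoretical Computer Science*, **412**, pp. 1756–1766.

[3] Darnstädt, M., Simon, H. U. and Szörényi, B. (2013). Unlabeled data does provably help. *Proceedings of STACS 2013*, pp. 185–196.

[4] Dughmi, S. and Pour, A. F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.

[5] Fefferman, C. (2005a). A sharp form of Whitney's extension theorem. *Annals of Mathematics*, **161**, pp. 509–577.

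[6] Fefferman, C. (2005b). A generalized sharp Whitney theorem for jets. *Revista Matemática Iberoamericana*, **21**, pp. 577–688.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer-Verlag, New York.

[8] Kohler, M. (2014). Optimal global rates of convergence for noiseless regression estimation problems with adaptively chosen design. *Journal of Multivariate Analysis*, **132**, pp. 197–208.

[9] Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics and Probability Letters*, **83**, pp. 1871–1879.

[10] Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, **91**, pp. 2715–2738.

[11] Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, **44**, pp. 1346–1371.

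[12] Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.

[13] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.
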